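# Short positive formulas for exponential convolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical formula for the distribution function of a *Hypoexponential* random variable has terms of both signs, and cancellation makes it unusable for rare events. This note asks how short a formula with only positive terms can be when a relative error $\varepsilon$ is allowed. We treat every acyclic Markov chain with $m$ transitions, depth $d$, integer rates, and total rate at most $U$ out of each state. On the time interval $[1/U,1]$, the probability of being in a given set of states, however small, has a formula with $O(\sqrt d\,\log^2(dU/\varepsilon))$ positive terms. Order $\sqrt d$ terms are needed already for the Erlang distribution. A deterministic algorithm finds these formulas for all initial states in time $m\sqrt d\,\log^{O(1)}(dU/\varepsilon)$, rounding included. Under the $k$-Cycle Hypothesis, no algorithm, Monte Carlo or otherwise, is polynomially faster in the worst case, even for estimating one probability within a factor of two.

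## 1 Introduction

Sums of exponential random variables arise in the simulation of network reliability. The *Evolution Monte Carlo* (EMC) method [7] gives each edge an exponential birth time and follows the partition of the vertices into connected components. This partition is a Markov chain that never returns to a state. EMC samples a trajectory of the chain and evaluates the *Cumulative Distribution Function* (CDF) of the sum of its holding times $X_i\sim\exp(\lambda_i)$. For distinct rates,

$$
\mathbb P\Big(\sum_{i=1}^nX_i\le t\Big)=1-\sum_{i=1}^n e^{-\lambda_it}\prod_{j\ne i}\frac{\lambda_j}{\lambda_j-\lambda_i}. \tag{1}
$$

Gertsbakh, Neuman and Vaisman [9] showed that (1) can return a large negative number in floating-point arithmetic. They proposed an *Importance Sampling* (IS) estimator instead. Their samples $Y^{(j)}\in\mathbb R_+^n$ do not depend on the rates, so the same samples can be used with the rates $t\lambda_i$ for every $t$. As a function of $t$, the estimate is then

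$$
t^{n}\sum_{j=1}^N w_je^{-\mu_jt},\qquad w_j>0,\quad \mu_j=\sum_i\lambda_iY_i^{(j)}. \tag{2}
$$

This is a replacement for (1) in which nothing cancels. We ask how few terms such a formula needs if they are well chosen, and how quickly they can be found.

We pose the question for a whole chain, that is, for the mixture of convolutions over all its trajectories. Let $(\xi_t)$ be a finite acyclic Markov chain with generator $Q$, with $m\ge1$ transitions and no isolated states. Its *depth* $d$ is the largest number of transitions on a path. A transition $v\to w$ has a positive integer rate $q_{vw}$, and $\lambda_v=\sum_wq_{vw}\le U$. For a set $B$ of states, put

$$
f_v(t)=\mathbb P_v(\xi_t\in B)=(e^{Qt}\mathbf 1_B)_v,\qquad 1/U\le t\le1. \tag{3}
$$

Rational rates and any other time interval $[t_1,t_2]\subset(0,\infty)$ reduce to this form by changing the time unit and enlarging $U$. Our bounds depend on $U$ only through its logarithm. Taking $B$ to be the absorbing states, or their complement, gives the two tails of the absorption time. The Hypoexponential case is a single path.

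The deterministic methods for (3) fall into the following groups.

* *Closed forms* extend (1) to acyclic chains [16]. They can have one term for each state, and the terms have both signs.
* *Scaling and squaring* [11] controls a norm of the error. The versions of Xue and Ye [20] and of Shao, Gao and Xue [19] control the relative error of every entry, using dense matrix products.
* *Uniformization* [13] adds only nonnegative numbers. In the worst case it needs order $d+Ut$ products with $Q$.
* *Divided difference* algorithms treat a single path. That of Gupta, Barash and Hen [10] takes time quadratic in $n$, times a factor that grows with the spread of the rates.
* *Laplace inversion* [1] controls the absolute error. Moving the contour to a saddle point [18] works well for one path and one time. The paths of a general chain have different saddle points.

Among randomized methods we mention two.

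* The IS estimator of [9] has relative second moment at most $\sqrt n\,e^{2(\max\lambda_i-\min\lambda_i)+1}$ at $t=1$.
* The change of measure in [4] is designed for the left tail of long sums of identically distributed variables.

We know of no earlier method for (3) that guarantees a relative error in worst-case time below order $md$. We show that $\sqrt d$ terms and time $m\sqrt d$ suffice, up to logarithms.

Several ingredients are known. The integral representation behind (2) is the Hermite–Genocchi formula [6]; see [3] for a recent use as an Erlang mixture. Exponential sums for powers of $t$ are studied in [5]. Koyama [14] applies Gaussian quadrature to completely monotone functions, with absolute error. Imbach and Moroz [12] use an upper envelope to locate the dominant terms of a polynomial. Repeated reduction of a positive measure by local moment matching is due to Litterer and Lyons [15]. Our main new step is a compression to about $\sqrt d$ terms that has small relative error and never increases the function, so it can be repeated at every state.

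Section 2 gives the algorithm and its guarantee. Section 3 bounds the number of terms and the running time from below, and Section 4 concludes. The appendices contain the proofs and the treatment of finite precision.

## 2 *PS* Algorithm

The *Positive Sum* (PS) algorithm works backwards through the chain, using

$$
f_v(t)=\mathbf 1_B(v)\,e^{-\lambda_vt}+\sum_wq_{vw}\int_0^te^{-\lambda_v(t-s)}f_w(s)\,ds. \tag{4}
$$

States that cannot reach $B$ have $f_v=0$. We delete them and leave the numbers $\lambda_v$ of the other states unchanged. Let $h_v\le d$ be the length of a longest path from $v$ to $B$.

Fix $0<\varepsilon\le1/2$ and put $L=\log_2(2dU/\varepsilon)$. Let $t_0$ and $\delta$ be the largest powers of two with

$$
t_0\le\frac{\varepsilon}{4dU},\qquad \delta\le\frac{\varepsilon}{24d},
$$

and let $Y_0=\lceil 2(d+\ln(1/\delta))/t_0\rceil$.

A *sum* is a function $\phi(t)=\sum_je^{a_j-\mu_jt}$ with *rates* $\mu_j\ge0$. We use three subroutines. Each approximates its own input from below, with relative error at most $\delta$.

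* *Quadrature* turns the Laplace transform of a piecewise power density into a sum (Lemma A.2).
* *Convolve*$(\gamma,k,\lambda)$ returns a sum $\phi$ with $t^{k+1}\phi(t)\approx\int_0^te^{-\lambda(t-s)}s^k\gamma(s)\,ds$ (Lemma A.3).
* *Compress* shortens a sum, keeping the relative accuracy on $[t_0,1]$. It gives each new term a *window*, a closed interval of times outside which the term may be ignored (Lemma A.4).

For sums with windows, $\phi\odot\chi$ denotes the product in which only pairs of terms with intersecting windows are kept.

**Algorithm 2.1 (*PS* Algorithm).**
*Input:* the chain, $B$, $U$, $\varepsilon$.
*Output:* a formula $\widehat f_v$ for each state $v$.

1. Let $P_0=1$, with window $[t_0,1]$.
2. For $j=1,\dots,d$, apply *Quadrature* to the density $y^{j-1}/(j-1)!$ on $[0,Y_0]$, and then apply *Compress*. Call the result $P_j$. It approximates $t^{-j}$.
3. For each state $v$, in order of increasing $h_v$:
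   - (a) $\gamma\leftarrow\sum_wq_{vw}\,\phi_w\odot P_{h_v-1-h_w}$.
   - (b) $\phi\leftarrow$ *Convolve*$(\gamma,h_v-1,\lambda_v)$, or $\phi\leftarrow0$ if $h_v=0$.
   - (c) If $v\in B$, add $e^{-\lambda_vt}P_{h_v}$ to $\phi$.
   - (d) $\phi_v\leftarrow$ *Compress*$(\phi)$.
4. Return $\widehat f_v(t)=t^{h_v}\phi_v(t)$.

**Theorem 2.1.** *Consider an acyclic chain with $m$ transitions, depth $d$, integer rates and $\lambda_v\le U$. For each state $v$, the sum $\phi_v$ has $O(\sqrt d\,L^2)$ terms, whose parameters $a_j,\mu_j$ have $O(L)$ bits, and*

$$
(1-\varepsilon)f_v(t)\le\widehat f_v(t)\le f_v(t)\qquad\text{for all }t\in[1/U,1]. \tag{5}
$$

*The algorithm is deterministic and takes time $m\sqrt d\,L^{O(1)}$ on a word RAM.*

The proof is in Appendix A. The length of the formula does not depend on the number of states or on how small $f_v$ is. This has the following consequences.

**Corollary 2.1.**

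*(a) For $n$ independent exponential variables with positive integer rates at most $U$, each tail of the sum has a formula satisfying (5) with $O(\sqrt n\log^2(2nU/\varepsilon))$ positive terms. It is found in time $n^{3/2}\log^{O(1)}(2nU/\varepsilon)$.*

*(b) Let a network have $n$ vertices, any terminal set, and positive integer birth rates of total at most $U$. Then its reliability and its unreliability, as functions of $t$, have formulas satisfying (5) with the same bound on the number of terms.*

For (a), apply the theorem to a path. For (b), apply it to the chain of partitions, in which two blocks merge at the total rate of the edges between them. Its depth is less than $n$. Part (b) asserts existence only, since this chain is usually too large to list.

## 3 Complexity Results

Two models show that $\sqrt d$ is the right order. The proofs are again in Appendix A.

**Model 1: equal rates.** The first bound is unconditional. It holds even when each term may have its own power of $t$.

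**Proposition 3.1.** *Let $d\ge8$, and let $F$ be the CDF of a sum of $d$ independent exponential variables of rate $U=4d$. Suppose that*

$$
G(t)=\sum_{j=1}^Nw_jt^{k_j}e^{-\mu_jt},\qquad w_j>0,\quad k_j,\mu_j\ge0,
$$

*satisfies $F/2\le G\le F$ on $[1/U,1]$. Then $N\ge\sqrt d/90$.*

**Model 2: equal rates with branching.** The second bound rests on an unproved hypothesis from fine-grained complexity [17, Hypothesis 1.2]. We use it for directed graphs and randomized algorithms with bounded error.

> **$k$-Cycle Hypothesis.** For every $\eta>0$ there is a $k$ such that no word RAM algorithm detects a $k$-cycle in a directed graph with $m$ edges in time $O(m^{2-\eta})$.

**Theorem 3.1.** *Assume the $k$-Cycle Hypothesis, and fix $0<\alpha\le1$ and $\eta>0$. Consider acyclic chains with $m$ transitions, depth $d\le m^\alpha$, integer rates and one absorbing state, in which all other states have the same total rate $U\le m^2$. No randomized algorithm running in time $O(m^{1+\alpha/2-\eta})$ estimates the CDF of the absorption time, for a given initial state and a given $t\in[1/U,1]$, within a factor of two with probability at least $2/3$.*

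On these chains the PS algorithm takes time $m^{1+\alpha/2}\log^{O(1)}m$. It does so even for $\varepsilon=1/m$, and for all initial states and all $t\in[1/U,1]$ together.

## 4 Conclusions

For acyclic chains of depth $d$, the worst-case length of a positive formula with guaranteed relative error on $[1/U,1]$ is $\sqrt d$, up to logarithmic factors. Such a formula can be computed with $\sqrt d$ work per transition, again up to logarithms. When the chain is listed explicitly and the $k$-Cycle Hypothesis holds, sampling cannot improve this worst-case exponent.

The time bound of Theorem 3.1 uses branching and says nothing about a single convolution. We make no claim for chains with cycles. The algorithm has not been implemented and its logarithmic factors are not optimized, so we do not claim a practical advantage for small $n$.

## Appendix A Proofs

Put $Y=U+dY_0$, so that $\log Y=O(L)$. All rates of sums will lie in $[0,Y]$.

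The parameters $a_j,\mu_j$ are stored on the *grid* of multiples of $\delta/16$. To *round* a term is to decrease $a_j$ and increase $\mu_j$ to grid points, by at most $\delta/8$ each. For $0\le t\le1$ this multiplies the term by a factor in $[1-\delta/4,1]$. A rate known to lie in an interval with grid endpoints is rounded within that interval. Appendix B justifies the cost of the arithmetic.

For a sum with windows, $\phi^{\rm loc}(t)$ denotes the sum of the terms whose window contains $t$. Clearly

$$
\phi^{\rm loc}\chi^{\rm loc}\le\phi\odot\chi\le\phi\chi. \tag{6}
$$

Let $\lambda_v^*$ be the smallest $\lambda_u$ over the remaining states $u$ reachable from $v$, including $v$ itself. Let $f_v^\circ(t)$ be the probability that at time $t$ the chain is in $B$ and has spent at least $t_0$ in its current state. This function vanishes for $t<t_0$. It satisfies (4) with the first term multiplied by $\mathbf 1_{\{t\ge t_0\}}$.

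**Lemma A.1.** *For each remaining state $v$,*

$$
e^{\lambda_v^*t}f_v(t)\le(1+U)^d\quad(0<t\le1),\qquad e^{\lambda_v^*}f_v(1)\ge e^{-1}(dU)^{-d},
$$

*and $f_v^\circ\ge(1-\varepsilon/2)f_v$ on $[1/U,1]$.*

*Proof.* Summing over paths $v=v_0,\dots,v_k\in B$ gives

$$
f_v(t)=\sum_{\text{paths}}\ \prod_{i<k}q_{v_iv_{i+1}}\int_{u_i\ge0,\ u_0+\dots+u_k=t}e^{-\sum_i\lambda_{v_i}u_i}\,du, \tag{7}
$$

where $du$ is Lebesgue measure in any $k$ of the coordinates. The products of rates over paths of length $k$ add up to at most $U^k$. This gives the first bound.

For the second, take one path through a state with total rate $\lambda_v^*$. Restrict each of its other $k$ holding times to $[0,1/(dU)]$, and use $q_{vw}\ge1$.

The substitution $u=tx$ in (7) shows that $f_v(t)/t^d$ is nonincreasing. The function $f_v^\circ$ is obtained by restricting (7) to $u_k\ge t_0$. Hence, for $t\ge1/U$,

$$
f_v^\circ(t)\ge e^{-Ut_0}f_v(t-t_0)\ge(1-Ut_0)^{d+1}f_v(t)\ge(1-\varepsilon/2)f_v(t).\qquad\square
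$$

**Lemma A.2 (*Quadrature*).** *Let $\lambda\in[0,U]$ and $k\in[0,d]$ be integers. Take $M$ nonoverlapping intervals in $[0,Y]$ with grid endpoints. Let a density equal $c_i|y-\lambda|^k$ on the $i$th interval, with $c_i>0$, and vanish elsewhere. Let $\Phi$ be its Laplace transform. In time $(M+\sqrt d)L^{O(1)}$ one can find a sum $\phi$, with $(M+\sqrt d)L^{O(1)}$ terms and rates in these intervals, such that*

$$
(1-\delta/2)\Phi\le\phi\le\Phi\quad\text{on }[0,1].
$$

*Proof.* Work on each side of $\lambda$ separately, and write $x=|y-\lambda|$. Replace the part $x\le\delta/16$ by one term with the same mass, placed at the larger endpoint in $y$. This loses a factor of at most $e^{-\delta/16}$.

Let $S$ be the least power of two with $S\ge2\sqrt d$. Divide each range $2^i\le x\le2^{i+1}$ above $\delta/16$ into $S$ equal cells, and cut also at the given endpoints. There are $O(M+\sqrt dL)$ cells.

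Parametrize a cell affinely by $z\in[0,1]$. Its length is at most $1/S$ times its distance from $\lambda$. Since $|\ln(1+w)-w|\le|w|^2$ for $|w|\le1/2$, the integrand $x^ke^{-yt}$ is a positive constant times

$$
e^{\kappa z+\theta(z)},\qquad \kappa\in\mathbb R,\quad|\kappa|\le d+Y.
$$

Here $\theta$ is analytic, real on the real axis, and satisfies $|\theta|\le k/S^2\le1$ in the disc $|z-1/2|\le1$.

Let $s=\lceil\log_2(d+Y)\rceil$. Cut $[0,1]$ at the points $2^{-i}$ and $1-2^{-i}$ for $1\le i\le s$, and use the $r$-point Gauss–Legendre rule on each piece. This rule does not depend on $t$. By symmetry we may assume $\kappa\le0$.

Consider a piece of length $\rho$. Let $A$ bound the integrand in the disc of radius $3\rho/4$ about its midpoint. The Taylor polynomial of degree $2r-1$ has error at most $3A(2/3)^{2r}$ on the piece. So the quadrature error is at most $6A\rho(2/3)^{2r}$.

Every piece but the first starts at distance at least $\rho$ from $0$, so we may take $A=e^{1-3|\kappa|\rho/4}$. On the first piece $|\kappa|\rho\le1$, and we may take $A=e^2$. In both cases $A\rho=O(1/(1+|\kappa|))$. The whole integral is at least a constant times $1/(1+|\kappa|)$.

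The relative error is therefore $O(s(2/3)^{2r})$, which is at most $\delta/8$ for some $r=O(L)$. Multiply all weights by $1-\delta/8$ and round. Each cell gives $O(L^2)$ terms. $\square$

**Lemma A.3 (*Convolve*).** *Let $\gamma$ be a sum with $M$ terms, let $\lambda\in[0,U]$ and $k\in[0,d]$ be integers, and put*

$$
H(t)=\int_0^te^{-\lambda(t-s)}s^k\gamma(s)\,ds.
$$

*In time $(M+\sqrt d)L^{O(1)}$ one can find a sum $\phi$ with $(M+\sqrt d)L^{O(1)}$ terms such that $(1-\delta)H\le t^{k+1}\phi\le H$ on $[0,1]$. Its rates lie in the convex hull of $\lambda$ and the rates of $\gamma$.*

*Proof.* For $\mu\ne\lambda$, the substitution $y=\lambda+(s/t)(\mu-\lambda)$ gives

$$
\int_0^te^{-\lambda(t-s)}s^ke^{-\mu s}\,ds=t^{k+1}\int_{\min(\lambda,\mu)}^{\max(\lambda,\mu)}\frac{|y-\lambda|^k}{|\mu-\lambda|^{k+1}}\,e^{-yt}\,dy.
$$

For $\mu=\lambda$ the left side equals $t^{k+1}e^{-\lambda t}/(k+1)$, a single term, which we round.

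The other terms of $\gamma$ give the Laplace transform of a density. For $y>\lambda$ it equals

$$
(y-\lambda)^k\sum_{j:\ \mu_j>y}\frac{e^{a_j}}{(\mu_j-\lambda)^{k+1}},
$$

and the expression for $y<\lambda$ is symmetric. The coefficient is constant between consecutive rates. After sorting, all coefficients are cumulative sums of positive numbers. Compute them from below with relative error $\delta/2$ and apply Lemma A.2. $\square$

The next lemma has an integer parameter $K\ge L$, which is fixed afterwards. Its implied constants do not depend on $K$.

**Lemma A.4 (*Compress*).** *Let $\phi$ be a sum with $M\le\delta e^K/4$ terms and rates in $[\lambda^*,Y]$, where $\lambda^*\ge0$. Suppose that*

$$
e^{\lambda^*t_0/2}\phi(t_0/2)\le e^R\,e^{\lambda^*}\phi(1). \tag{8}
$$

*In time $MK^{O(1)}$ one can find a sum $\chi$ with windows, with rates in the convex hull of those of $\phi$, such that:*

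1. *$\chi\le\phi$ on $[0,1]$, and $\chi^{\rm loc}\ge(1-\delta)\phi$ on $[t_0,1]$;*
2. *$\chi$ has $O(KL\sqrt{1+R/K})$ terms;*
3. *each point lies in the windows of $O(KL)$ terms.*

*Proof.* **Grouping.** Put $\psi(t)=\max_j(a_j-\mu_jt)$ and $G_j(t)=\psi(t)-a_j+\mu_jt$. Each $G_j$ is nonnegative, convex and $Y$-Lipschitz. Discard term $j$ if $G_j>K$ throughout $[t_0,1]$. For each other term, the set

$$
A_j=\{t\in[t_0,1]:G_j(t)\le2K\}
$$

is an interval of length at least $1/Y$. These intervals are found by computing the envelope $\psi$ and using binary search.

Assign term $j$ to a longest dyadic interval $J\subseteq A_j$. Write $5J$ for the concentric interval of five times the length. Among three consecutive dyadic intervals of equal length, two form a longer dyadic interval. Hence $A_j\subseteq5J$. In particular $|J|\ge1/(5Y)$, so only $O(L)$ lengths occur.

The terms assigned to $J$ form a *group*, with window $5J\cap[t_0,1]$. Fix $t\in[t_0,1]$. A term that was discarded, or whose window misses $t$, has $G_j(t)>K$. Together these terms contribute at most

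$$
Me^{-K}e^{\psi(t)}\le(\delta/4)\,\phi(t). \tag{9}
$$

**Replacing a group.** Two members of a group satisfy $|G_i-G_j|\le2K$ on $J$. So the rates of the group lie in an interval of width $W\le4K/|J|$.

Let $c$ be the midpoint of $J$, and let $\sigma$ be the measure with masses $e^{a_j-\mu_jc}$ at the points $\mu_j$. The group equals $\int e^{-y(t-c)}\,d\sigma(y)$. After division by $e^{\psi(c)}$ the masses lie in $[e^{-2K},1]$. We decrease these normalized masses to rationals of $O(K)$ bits, with relative loss at most $\delta/4$.

Put $r=20K$. If $\sigma$ has at most $r$ distinct atoms, keep it. Otherwise replace it by its $r$-point Gauss rule. The weights $\omega_i$ of this rule are positive, and its nodes $y_i$ lie in the convex hull of the support. The classical error formula [8, Section 1.4] states that for smooth $F$,

$$
\int F\,d\sigma-\sum_i\omega_iF(y_i)=\frac{F^{(2r)}(\zeta)}{(2r)!}\int\prod_i(y-y_i)^2\,d\sigma(y)
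$$

for some $\zeta$ in that hull.

Take $F(y)=e^{-y(t-c)}$. Its derivatives of even order are nonnegative, so the rule gives a lower bound *for every $t$*. For $t\in5J$ we have $|t-c|W\le10K$, and the relative error is at most

$$
e^{10K}\frac{(10K)^{40K}}{(40K)!}\le e^{10K}(e/4)^{40K}\le e^{-5K}\le\delta/4.
$$

Round the new terms and give them the window of the group. Together with (9), there are four relative losses of at most $\delta/4$. This proves item 1. A point lies in at most six intervals $5J$ of each length, which proves item 3.

**Counting the groups.** Fix a length $|J|=\rho$. At most twelve intervals $5J$ contain $t_0$ or $1$. For any other group we have $5J\subset(t_0,1)$. Take a member $j$ of such a group. Then $G_j=2K$ at both ends of $A_j$, and $G_j\le K$ at some point between them. By convexity, $\psi'$ increases by at least $K/(5\rho)$ in the interior of $5J$.

The function $\psi_*(t)=\psi(t)+\lambda^*t$ is convex and nonincreasing. By (8), it decreases by at most $R+\ln M\le R+K$ on $[t_0/2,1]$. For $t_0\le x\le1$, the total increase of $\psi'$ on $(x,1)$ is therefore at most

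$$
-\psi_*'(x+)\le\frac{\psi_*(x/2)-\psi_*(x)}{x/2}\le\frac{2(R+K)}{x}.
$$

The interiors of the intervals $5J$ cover each point at most five times. Thus at most $50\rho(1+R/K)/x$ of these groups have $5J\subseteq[x,1]$. This bound also holds for $0<x<t_0$, by the case $x=t_0$, and trivially for $x>1$. At most $x/\rho+1$ of the intervals $5J$ start in $(t_0,x)$.

Choose $x=\rho\sqrt{1+R/K}$. There are then $O(\sqrt{1+R/K})$ groups of each length. Multiplying by $O(L)$ lengths and $20K$ terms per group proves item 2. $\square$

**Proof of Theorem 2.1.** We first assume that every call of *Compress* receives at most $\delta e^K/4$ terms. We verify this at the end.

*The sums $P_j$.* For $j\ge1$,

$$
t^{-j}=\int_0^\infty\frac{y^{j-1}}{(j-1)!}\,e^{-yt}\,dy.
$$

For $t\ge t_0$, Chernoff's bound shows that the part $y>Y_0$ is a fraction at most $2^je^{-Y_0t/2}\le\delta$ of the integral. Compute $1/(j-1)!$ from below with relative error $\delta/2$. Lemmas A.2 and A.4 then give

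$$
P_j\le t^{-j}\ \text{ on }(0,1],\qquad P_j^{\rm loc}\ge(1-\delta)^3t^{-j}\ \text{ on }[t_0,1]. \tag{10}
$$

In this call of *Compress*, (8) holds with $\lambda^*=0$ and $R=O(dL)$.

*Accuracy.* We show by induction on $h_v$ that the rates of $\phi_v$ lie in $[\lambda_v^*,U+h_vY_0]$, and that

$$
t^{h_v}\phi_v\le f_v\ \text{ on }(0,1],\qquad t^{h_v}\phi_v^{\rm loc}\ge(1-\delta)^{6(h_v+1)}f_v^\circ\ \text{ on }[t_0,1]. \tag{11}
$$

Multiplication by $P_j$ increases a rate by an amount in $[0,Y_0]$, and the subroutines stay within convex hulls. This gives the claim on rates. If $h_v=0$, then $\phi_v$ is a compression of $f_v=e^{-\lambda_vt}$, and (11) holds.

Let $h_v\ge1$. Combine (6), (10) and the induction hypothesis, and allow one more factor $1-\delta$ for rounding $\ln q_{vw}$. Step (a) then gives

$$
(1-\delta)^{6h_v+4}\sum_wq_{vw}f_w^\circ(s)\le s^{h_v-1}\gamma(s)\le\sum_wq_{vw}f_w(s).
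$$

This holds for *all* $s\in(0,1]$, because the left side vanishes when $s<t_0$.

Convolution with $e^{-\lambda_vt}$ preserves both inequalities. By Lemma A.3, (10), and the recursion (4) for $f_v$ and $f_v^\circ$, the sum $\phi$ after step (c) satisfies

$$
(1-\delta)^{6h_v+5}f_v^\circ(t)\le t^{h_v}\phi(t)\le f_v(t),\qquad0<t\le1. \tag{12}
$$

Lemma A.4 now gives (11). Since $6(d+1)\delta\le\varepsilon/2$, the bounds (11) and Lemma A.1 imply (5).

*Length.* By (12) and Lemma A.1,

$$
e^{\lambda_v^*t_0/2}\phi(t_0/2)\le(2/t_0)^d(1+U)^d,\qquad e^{\lambda_v^*}\phi(1)\ge\frac{(dU)^{-d}}{2e}.
$$

So (8) holds with $\lambda^*=\lambda_v^*$ and $R=O(dL)$. As $K\ge L$, every compressed sum has $O(KL\sqrt d)$ terms.

*Time.* If two windows intersect, one contains the left endpoint of the other. By item 3 of Lemma A.4, each product $\odot$ therefore has $O(K^2L^2\sqrt d)$ terms. They are listed by sorting the endpoints.

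A state has at most $U$ successors, because its transition rates are positive integers. Hence each call of *Compress* receives at most $U\sqrt d\,K^{O(1)}$ terms. This is at most $\delta e^K/4$ if $K=\lceil CL\rceil$ for a large enough absolute constant $C$. With this choice, our assumption holds at every step of the induction.

Each $\phi_v$ now has $O(\sqrt dL^2)$ terms. The work is $\sqrt d\,L^{O(1)}$ for each transition, each state and each $P_j$. There are at most $2m$ states and $d\le m$, which gives the stated time. The bound on the number of bits is proved in Appendix B. $\square$

**Proof of Proposition 3.1.** We have $F(t)\le(Ut)^d/d!$, so $F(1/32)\le(e/8)^d$. A term with $k_j\le d/5$ is, on $[1/2,1]$, at most $32^{d/5}=2^d$ times its value at $1/32$. All such terms together are therefore at most $(e/4)^d\le1/8$ on $[1/2,1]$.

By Markov's inequality $F(1/2)\ge1/2$, so $G\ge1/4$ on that interval. The terms with $k_j>d/5$ thus have total integral at least $1/16$ over it.

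Each of these terms is at most $1$ there, and its logarithm has second derivative at most $-d/5$. It is therefore bounded by $e^{-d(t-t^*)^2/10}$, where $t^*$ is its maximum point on $[1/2,1]$. Its integral is at most $\sqrt{10\pi/d}$. Hence $N\ge\sqrt d/(16\sqrt{10\pi})\ge\sqrt d/90$. $\square$

**Proof of Theorem 3.1.** We may assume $\eta\le\alpha/2$. Fix $k$, and take a directed graph with $m$ edges and no isolated vertices, where $m$ is large. Encoding the index of a vertex in the length of a path is a standard device in such reductions; compare [17]. Here the encoding must survive the randomness of the holding times.

*Layered graphs.* Color the vertices at random with $0,\dots,k-1$, as in [2]. Keep the edges that increase the color by one modulo $k$. A given $k$-cycle survives with probability at least $k^{-k}$.

Split color $0$ into $O(m/p)$ groups of size $p=\lfloor m^{\alpha/2}/\ln m\rfloor$, padding the last with isolated vertices. For one group, form a graph with $k+1$ layers. The first layer $s_0,\dots,s_{p-1}$ and the last layer $s'_0,\dots,s'_{p-1}$ are copies of the group. The other layers are the other colors.

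Let $N_{ij}$ count the paths from $s_i$ to $s'_j$. We must decide whether some $N_{ii}$ is positive.

*The chain.* Let $\Delta\in[m,2m)$ be a power of two, so that $\sum_{i,j}N_{ij}\le\Delta^k$. Put

$$
\beta=\lceil20k\ln\Delta\rceil,\qquad g=8\beta p,\qquad\lambda=64\beta p^2,\qquad n_1=\lambda+g-1-4\beta p-k.
$$

Then $g^2/\lambda=\beta$, $pg\le\lambda$, and $(p-1)g\le n_1\le3\lambda$.

Every nonabsorbing state has total rate $U=\lambda\Delta$, and we take $t=1/\Delta$. The jump probabilities are as follows.

* There is an exit line $z_{3\lambda}\to\dots\to z_0$, with $z_0$ absorbing. To *fail* means to jump to $z_{3\lambda}$. A *risky* step succeeds with probability $1/2$ and otherwise fails.
* The chain starts at the first state of an entry line $b_0\to\dots\to b_{(p-1)g}$. At $b_{ig}$ it jumps with probability $1/2$ to the start of a private line. Otherwise it continues along the entry line, or fails if that line has ended.
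* This private line reaches $s_i$ in $2\beta p$ steps, of which $\beta(2p-i)-(i+1)$ are risky. Thus $s_i$ is reached with probability $2^{-\beta(2p-i)}$, after $ig+1+2\beta p$ transitions.
* In the layered graph, each outgoing edge has probability $1/\Delta$. With the remaining probability the chain fails.
* From $s'_j$, a private line of $2\beta p$ steps, of which $\beta j$ are risky, leads to $z_{n_1-jg}$.

All rates are integers and $U\le m^2$. The depth is $O(\beta p^2)=o(m^\alpha)$. There are $O(m)$ transitions, and by adding unreachable states we may assume there are at least $m$.

*The gap.* Let $\tau(n)$ be the probability that a Poisson variable of mean $\lambda$ is at least $n$. A trajectory with $n$ transitions is absorbed by time $t$ with probability $\tau(n)$. With $w_0=2^{-2\beta p}\Delta^{-k}$, the required CDF value is

$$
\ell=w_0\sum_{i,j}N_{ij}\,2^{\beta(i-j)}\,\tau\big(\lambda+(1+i-j)g\big)+\ell_{\rm fail},\qquad0\le\ell_{\rm fail}\le\tau(3\lambda).
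$$

Bernstein's inequality gives $\tau(\lambda+y)\le\exp(-y^2/(2\lambda+2y/3))$ for $y\ge0$. In particular, $\ell_{\rm fail}\le e^{-\lambda}\le w_02^{-\beta}$.

Write $x=i-j$. If $x\le-1$, then $2^{\beta x}\tau(\lambda+(1+x)g)\le2^{-\beta}$. If $1\le x\le p-1$, the same quantity is at most

$$
2^{\beta x}e^{-3\beta(1+x)^2/8}\le2^{-\beta}.
$$

So if all $N_{ii}$ vanish, then $\ell\le2w_0\Delta^k2^{-\beta}$.

If some $N_{ii}$ is positive, we use $n!\le e\sqrt n\,(n/e)^n$ and $(\lambda+g)\ln(1+g/\lambda)-g\le g^2/(2\lambda)$ to get

$$
\ell\ge w_0\,\frac{e^{-\lambda}\lambda^{\lambda+g}}{(\lambda+g)!}\ge\frac{w_0\,e^{-\beta/2}}{e\sqrt{2\lambda}}.
$$

Since $\ln2-1/2>0.19$ and $\lambda\le\Delta$, the ratio of the two bounds is at least $\Delta^{3.8k}/(8\Delta^{k+1/2})>4$. An estimate within a factor of two therefore separates the two cases.

Repeat the estimate $O(\log m)$ times for each group, and use a constant number of colorings. An algorithm as in the theorem would then detect a $k$-cycle in time

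$$
O\big((m/p)\,m^{1+\alpha/2-\eta}\log m\big)=O(m^{2-\eta}\log^2m)
$$

for every fixed $k$. This contradicts the hypothesis. $\square$

## Appendix B Computation in finite precision

Weights are stored through their logarithms $a_j$, so very small probabilities need no extra precision. The envelope, the windows and the products $\odot$ use exact rational arithmetic on grid numbers.

The cumulative sums in Lemma A.3 have $2^{O(L)}$ positive summands. Floating-point numbers with $O(L)$ bits of mantissa and exponent, rounded downwards, give the required relative accuracy. Logarithms, exponentials and Gauss–Legendre rules are computed to $L^{O(1)}$ bits in time $L^{O(1)}$ by standard methods.

In Lemma A.4, the normalized measure $\sigma$ has rational moments of $L^{O(1)}$ bits up to order $2r$. Its orthogonal polynomial of degree $r$ is obtained by solving a Hankel system exactly. The Gauss nodes are the roots of this polynomial. The weights are the values at these roots of a rational function with coefficients of $L^{O(1)}$ bits.

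Nodes and weights are therefore algebraic numbers whose degrees and bit lengths are $L^{O(1)}$. Root isolation gives the required one-sided approximations in time $L^{O(1)}$, and each normalized weight is at least $2^{-L^{O(1)}}$.

It remains to bound the $a_j$. At the midpoint $c$ of its group, a term returned by *Compress* is within a factor $2^{L^{O(1)}}$ of the input value $\phi(c)$. The input is nonincreasing, so the bounds on $\phi(t_0/2)$ and $\phi(1)$ in Appendix A give $|\ln\phi(c)|\le U+O(dL)$. Hence

$$
|a_j|\le Y+U+O(dL)+L^{O(1)}=2^{O(L)}.
$$

This bound is restored by every call of *Compress*, so it does not grow along the chain. Between calls, each term arises from a bounded number of multiplications, powers of order at most $d+1$, and sums of $2^{O(L)}$ positive numbers. Its logarithmic weight therefore remains $2^{O(L)}$ in absolute value. Since all parameters lie on the grid, each has $O(L)$ bits.
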